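\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\Dist}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wid}{\mathsf{w}}
\newcommand{\dd}{\mathsf{d}}

\title{Instance-Optimal Rates of Pure Private Stochastic Convex\\ Optimization in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Differentially Private Stochastic Convex Optimization (DP-SCO) with $L$-Lipschitz losses on $\R^d$ under pure $\epsilon$-DP. The known fast rates assume the Tsybakov Noise Condition (TNC), and they charge all $d$ directions at the price of the flattest one. In the first part of the paper we give a polynomial-time algorithm that adapts to the entire shape of the population risk. It is told nothing about that shape, and it reaches excess population risk $\rho$ from
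\[
\widetilde O\Big(\frac{L^2D_\rho^2}{\rho^2}+\frac{LE_\rho}{\epsilon\rho}+\frac{d_\rho}{\epsilon}\Big)
\]
samples. Here $D_\rho$ is the diameter of the set of $\rho$-optimal points, $E_\rho$ is the maximum over $r\ge10\rho/L$ of $r$ times the logarithm of its $r$-packing number, and $d_\rho\le d+1$ is its effective dimension. The algorithm makes one pass over the data, and for smooth losses it evaluates one gradient per sample. The first two terms are necessary in a neighborhood of every instance, even with unlimited computation. The third is a price of efficiency: there are linear problems that can be solved from $O(1/\epsilon)$ samples, but that need $\Omega(d/\epsilon)$ samples if the constraint set is accessed through $e^{o(d)}$ projections. In the second part we return to TNC. We show that $d$ in the known rate can be replaced by a much smaller quantity, possibly a constant, when the growth is anisotropic or the minimizer is sparse.
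\end{abstract}

\section{Introduction}
Differential Privacy (DP) \citep{dmns} is the standard way to limit what a trained model reveals about its training data, and stochastic convex optimization is the basic setting in which its cost is measured. For $n$ samples of a convex Lipschitz loss in dimension $d$, the worst-case excess population risk has order $\frac1{\sqrt n}+\frac d{n\epsilon}$ under pure $\epsilon$-DP. Under $(\epsilon,\delta)$-DP the factor $d$ becomes $\sqrt{d\log(1/\delta)}$ \citep{bst,bftt,fkt,ald}.

\citet{shw} asked which population risks allow faster rates. They and, independently, \citet{ald} treated risks that grow like the $\theta$-th power of the distance to the optimal set, which is the Tsybakov Noise Condition (TNC). Both obtained the $\epsilon$-DP rate $\widetilde O((\frac1{\sqrt n}+\frac d{n\epsilon})^{\frac\theta{\theta-1}})$. However, TNC records only the slowest direction of growth. A risk that is flat in one direction and steep in all others receives the same bound as a risk that is flat in every direction. The same happens when the constraint set leaves little room around the minimizer, as an $\ell_1$ ball does at a sparse point.

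Such structure is hard to exploit under pure DP. The noise ought to be small in the flat directions, but those directions depend on the private data. Likelihood ratios must be bounded on every dataset, including datasets without the structure, so one cannot test for it and absorb the failures into a parameter $\delta$. The general tool that remains is the inverse sensitivity mechanism \citep{ad}, which is in general intractable. This leads to the following question.

\medskip\noindent
{\bf Can one polynomial-time $\epsilon$-DP algorithm attain, for every convex population risk, the fastest rate that the shape of that risk allows?}
\medskip

We show that it can, up to logarithmic factors and an additive term of at most $O(d/\epsilon)$ samples, which efficient algorithms cannot avoid in general. Our contributions are the following.
\begin{itemize}
\item The main result is an efficient algorithm, Zoom-SGD, whose sample complexity is governed by the dimension of the near-optimal set at each scale (Theorem~\ref{thm:main}). It rests on two ideas. First, we release a low-dimensional random sketch of an SGD iterate, and we bound the worst-case sensitivity of the sketch by running SGD in a metric that contains it. Second, we decode the sketch without knowing the near-optimal set. To do so, we shrink the unknown point toward a known good point, recover it at a very small scale, and magnify the answer.
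\item Standard packing and testing arguments show that this sample complexity is locally minimax at every instance, up to the terms just mentioned (Corollary~\ref{cor:opt}). We also prove that removing the additive term takes exponentially many oracle calls, even for linear losses with a sharp minimum (Theorem~\ref{thm:oracle}).
\item Under TNC the algorithm recovers the known rate without knowing any growth parameter. It improves that rate by polynomial factors in $d$ for anisotropic growth and for minimizers with a narrow tangent cone (Theorem~\ref{thm:tnc}).
\end{itemize}
The implementation is described in Appendix~\ref{app:impl}, and the other proofs are in Appendix~\ref{app:proofs}.

\section{Related Work}
Private convex optimization goes back to \citet{cms} and \citet{bst}. \citet{fkt} obtained optimal population rates in linear time, by running stable SGD \citep{hrs} on disjoint batches and perturbing each average. We use this device, together with the restarts that are standard under growth conditions \citep{jn}. Efficient pure DP algorithms have also been studied for heavy-tailed data \citep{hkm,lowy}.

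A second line of work uses geometry that is known in advance. \citet{ttz} and \citet{szw} bound the $(\epsilon,\delta)$-DP risk through the Gaussian width of the constraint set. \citet{kj} solve generalized linear problems in a random projection, and they lift the solution by using the constraint set. Our last decoding step is of this kind. For linear queries, \citet{ht} introduced geometric packing bounds and noise adapted to a known body, and \citet{bbns} used chaining. In our problem the relevant body is a sublevel set of the unknown risk.

Local minimax rates of convex optimization were introduced by \citet{cdlz}, and \citet{jp} give recent non-private results. Private notions of instance optimality are studied by \citet{ad}, \citet{msu} and \citet{fmst}. Like the last two, we compare with algorithms tuned to a neighborhood of the instance.

\paragraph{Closest Work:} Our results differ from those of \citet{shw} and \citet{ald} in three ways.

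\textbf{1)} Their privacy term is $d$ times a radius. Ours is the maximum, over smaller radii, of the radius times the dimension at that radius. It can be smaller by a factor of order $d$.

\textbf{2)} Their lower bounds exhibit a hard function in a TNC class. Ours hold around every instance, and we also bound the number of oracle calls.

\textbf{3)} They also treat $(\epsilon,\delta)$-DP, and their bounds have fewer logarithmic factors. We treat only pure DP and have not optimized logarithms or constants.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\B$ for the unit ball, and $\|v\|_M=(v^\top Mv)^{1/2}$. The letters $c_0$ and $C$ denote positive universal constants. Throughout, $n\ge2$ and $0<\epsilon\le1$.

\begin{definition}[Pure DP \citep{dmns}]
An algorithm $\mathcal A$ is $\epsilon$-DP if $\Pr(\mathcal A(S)\in O)\le e^\epsilon\Pr(\mathcal A(S')\in O)$ for every event $O$ and all datasets $S,S'$ that differ in one entry.
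\end{definition}

We use two standard mechanisms. A statistic in $\R^k$ of $\ell_2$-sensitivity $\sigma$ becomes $\epsilon$-DP after adding noise with density proportional to $\exp(-\epsilon\|\zeta\|/\sigma)$ \citep{cms}. The norm of this noise has a Gamma law, and it exceeds $4k\sigma/\epsilon$ with probability at most $e^{-k}$. Given $N$ candidates with scores of sensitivity $\sigma$, the exponential mechanism \citep{mt} is $\epsilon$-DP. With probability at least $1-e^{-s}$, it picks a candidate whose score is within $2\sigma(\log N+s)/\epsilon$ of the minimum.

\begin{definition}[DP-SCO]
Let $\W\subset\R^d$ be compact and convex, with diameter at most $D$. Let $f(\cdot,x)$ be convex and $L$-Lipschitz on $\W$ for every $x$. Given $n$ i.i.d.\ samples from an unknown distribution $\Dist$, the task is to minimize $F(w)=\E_{x\sim\Dist}f(w,x)$ privately. We write $\Delta(w)=F(w)-\min_\W F$ for the excess population risk, $\W_*$ for the optimal set, and $\Sub_\rho=\{w\in\W:\Delta(w)\le\rho\}$.
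\end{definition}

Algorithms know $L$ and $D$. They can query subgradients of $f(\cdot,x)$, which have norm at most $L$, and Euclidean projections onto $\W$. Running times count these queries, exact real operations, and exact draws of uniform, Gaussian and Gamma variables.

\begin{definition}[TNC]
$F$ satisfies $(\theta,\lambda)$-TNC, where $\theta>1$ and $\lambda>0$, if $\Delta(w)\ge\lambda\,\mathrm{dist}(w,\W_*)^\theta$ for all $w\in\W$.
\end{definition}

\begin{definition}[Dimension at a scale]
The Gaussian width of a set $T$ is $\wid(T)=\E\sup_{v\in T}\langle g,v\rangle$, where $g\sim\mathcal N(0,I_d)$. For a compact convex set $K$ and $r>0$, let
\[
\dd(K,r)=1+\wid\big((K-K)\cap r\B\big)^2/r^2 .
\]
For $\rho>0$, let
\[
R_\rho=\max\Big\{\frac\rho L,\ \max_{w\in\Sub_\rho}\mathrm{dist}(w,\W_*)\Big\},\qquad
\Gamma_\rho=\max_{\rho/L\le r\le R_\rho}r\,\dd(\Sub_\rho,r).
\]
\end{definition}

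\begin{lemma}\label{lem:scale}
We have $\dd(K,r)\le d+1$. As $r$ grows, $\dd(K,r)$ does not increase and $r^2\dd(K,r)$ does not decrease. For $A\ge1$ we have $\dd(\Sub_{A\rho},Ar)\le\dd(\Sub_\rho,r)$, and every point of $\Sub_{A\rho}$ lies within $AR_\rho$ of $\W_*$.
\end{lemma}

\begin{lemma}[\citet{gordon}; see also \citet{versh}]\label{lem:gordon}
Let $G$ be a $k\times d$ standard Gaussian matrix. Fix $v\in\R^d$, a nonempty closed set $U$ of unit vectors, and $s\ge0$. Each of the following holds with probability at least $1-e^{-s^2/2}$:
\[
\|Gv\|\le(\sqrt k+s)\|v\|,\qquad \|G\|\le\sqrt k+\sqrt d+s,\qquad \min_{z\in U}\|Gz\|\ge\sqrt{k-1}-\wid(U)-s .
\]
\end{lemma}

\section{Instance-Optimal Rates of Excess Population Risk}
\subsection{Upper Bounds in Polynomial Time}
We first explain the idea. Suppose that we hold a point $a$ with $\Delta(a)\le t/2$ and want to halve this error. Put $K=\Sub_t$, and suppose that a much better point $u$ lies within distance $r$ of a public point $c$. SGD started at $c$ competes with $u$ up to a fraction of $t$, and its sensitivity is about $Lr^2/(nt)$. Releasing the whole iterate to accuracy $r/2$ takes $n\gtrsim Lrd/(\epsilon t)$ samples, which is the cost in earlier work. By Lemma~\ref{lem:gordon}, about $\dd(K,r)$ random measurements already determine a point of $K$ to that accuracy. We would like to release only these measurements, at a cost of $Lr\,\dd(K,r)/(\epsilon t)$ samples. There are two obstacles.

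The first obstacle is that a matrix $\Phi'$ with $k$ rows that preserves typical lengths has norm about $\sqrt{d/k}$, and pure DP has to cover the worst direction. We therefore run SGD in a metric $M\succeq I+\Phi'^\top\Phi'$. Stability in this metric bounds the sensitivity of the sketch on every dataset. Accuracy is hardly affected, because it depends on the $M$-length of a single vector that is independent of $\Phi'$.

The second obstacle is that the sketch identifies $u$ only among the points of $K$, and $K$ is unknown. Here we use convexity. The midpoint $(a+u)/2$ also lies in $K$, its sketch is known by linearity, and it is within $r/2$ of the public point $(a+c)/2$. At this halved radius we can afford a sketch with twice as many rows. After logarithmically many halvings the radius is far below $t/L$. At that radius every nearby feasible point belongs to $K$, so the public set $\W$ is enough for decoding. Magnifying the decoded point about $a$ then locates $u$ to a small fraction of $r$.

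\paragraph{Parameters.} The algorithm takes an integer $\Lambda\ge\log_2n$, which sets the confidence and the smallest accuracy of interest. Let
\[
b=\Big\lfloor\frac n{2\Lambda^4}\Big\rfloor,\qquad \alpha=\frac1{700\Lambda^{3/2}},\qquad k_j=\Big\lfloor\frac{\alpha\epsilon b}{400\cdot2^j}\Big\rfloor .
\]
The data are split into batches of size $b$. An epoch with level $t$ uses $\tau=t/(32\Lambda)$ and the radii $r_j=2^{j-1}\tau/L$. A scale $j\ge0$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
2^j\le\frac{\sqrt b}{3000\Lambda},\qquad k_j\ge1000\Lambda,\qquad \alpha r_j\le8D .
\end{equation}
If $j$ is admissible, then $j<\Lambda$ and all smaller scales are admissible. A \emph{$j$-sketch} is a $k_j\times d$ matrix with independent $\mathcal N(0,1/k_j)$ entries, reset to zero if its norm exceeds $2+\sqrt d$. Put $M_\Phi=I+\alpha^{-2}\Phi^\top\Phi$. The routine $\mathrm{Decode}_j(c,\Phi,y)$ uses no data. It returns a point of $\W$ within $M_\Phi$-distance $r_j/2$ of
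\[
\arg\min_{w\in\W}\ \|w-c\|^2+\alpha^{-2}\|\Phi w-y\|^2 .
\]

\begin{algorithm}[ht]
\caption{$\mathrm{Refine}_j(c,\Phi,y)$}\label{alg:refine}
Take an unused batch $x_1,\dots,x_b$ and draw a fresh $(j-1)$-sketch $\Phi'$\;
Set $M=M_\Phi+\Phi'^\top\Phi'$, $\eta=11r_j^2/(b\tau)$ and $\hat w_0=\mathrm{Decode}_j(c,\Phi,y)$\;
\For{$i=1,\dots,b$}{
Compute $\hat w_i\in\W$ within $M$-distance $\eta L/b$ of $P_{x_i}(\hat w_{i-1})$, where
$P_x(w)=\arg\min_{v\in\W}\{\eta f(v,x)+\frac12\|v-w\|_M^2\}$\;
}
Set $y'=\Phi'\big(\frac1b\sum_{i=0}^{b-1}\hat w_i\big)+\zeta$, where $\zeta$ has density proportional to $\exp(-\epsilon\|\zeta\|/(4\eta L))$\;
\Return{$(\Phi',y')$}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\mathrm{Locate}_j(a,c,\Phi,y)$ (works on local copies of its inputs)}\label{alg:locate}
\For{$i=j,j-1,\dots,1$}{
$(\Phi,y)\leftarrow\mathrm{Refine}_i(c,\Phi,y)$\;
$c\leftarrow(a+c)/2$ and $y\leftarrow(\Phi a+y)/2$\;
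}
\Return{$a+2^j\big(\mathrm{Decode}_0(c,\Phi,y)-a\big)$}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Zoom-SGD}\label{alg:main}
Let $a$ be any point of $\W$\;
\For{$e=0,\dots,\Lambda-1$}{
Set $t=2^{1-e}LD$ and $\mathcal C=\{a\}$. Skip the epoch if the scale $1$ is not admissible\;
\For{each admissible $J\ge1$}{
Draw a fresh $J$-sketch $\Phi$, and set $c=a$ and $y=\Phi a$\;
\For{$j=J,J-1,\dots,1$}{
$c'\leftarrow\mathrm{Locate}_j(a,c,\Phi,y)$\;
$(\Phi,y)\leftarrow\mathrm{Refine}_j(c,\Phi,y)$, and then $c\leftarrow c'$\;
}
Set $p_J=\mathrm{Decode}_0(c,\Phi,y)$, and add it to $\mathcal C$ if $\|p_J-a\|\le r_J$\;
}
Take an unused batch, and let $\bar r$ be the radius of the largest admissible scale\;
Replace $a$ by the point of $\mathcal C$ chosen by the exponential mechanism, with score $\frac1b\sum_i(f(p,x_i)-f(a,x_i))$ and sensitivity $2L\bar r/b$\;
}
\Return{$a$}
\end{algorithm}

\begin{theorem}\label{thm:main}
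Algorithm~\ref{alg:main} is $\epsilon$-DP, makes one pass over the data, and runs in time $\mathrm{poly}(n,d,\Lambda)$ on every input. For every distribution $\Dist$ and every $\rho\ge2^{2-\Lambda}LD$ such that
\begin{equation}\label{eq:main}
n\ \ge\ C\Lambda^{12}\Big(\frac{L^2R_\rho^2}{\rho^2}+\frac{L\Gamma_\rho}{\epsilon\rho}\Big),
\end{equation}
its output satisfies $\Delta(a)\le\rho$ with probability at least $1-2^{-\Lambda}$. In particular, $\E\Delta(a)\le2\rho$.
\end{theorem}

The algorithm is not given $\rho$, $R_\rho$ or $\Gamma_\rho$. The choice $\Lambda=O(\log n)$ covers every accuracy of the form $LD/\mathrm{poly}(n)$. For smooth losses the proximal step can be replaced by a gradient step.

\begin{theorem}\label{thm:smooth}
Suppose that each $f(\cdot,x)$ is also convex and $\beta$-smooth on $\R^d$, with gradients of norm at most $L$ on $\W$, and that $n\ge C\Lambda^5(1+\beta D/L)^2$. Then Theorem~\ref{thm:main} remains true with
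\[
P_x(w)=\arg\min_{v\in\W}\Big\{\eta\langle\nabla f(w,x),v\rangle+\tfrac12\|v-w\|_M^2\Big\}.
\]
This version evaluates at most $n$ gradients and at most $n$ loss values.
\end{theorem}

\subsection{Lower Bounds}
We compare Zoom-SGD with algorithms that are designed for a given instance and have unlimited time. For this purpose we identify a sample with its loss function. A distribution is then a distribution over convex $L$-Lipschitz functions on $\W$.

\begin{definition}[Local sample complexity]
Let $\mathcal N_\rho(\Dist)$ consist of the mixtures $(1-p)\Dist+p\mathcal Q$, with $p\le1/2$, whose $\rho$-optimal points all belong to $\Sub_{3\rho}$. Let $n^*(\Dist,\rho)$ be the least $n\ge1$ for which some $\epsilon$-DP algorithm has excess risk at most $\rho$ with probability at least $2/3$ on each member of $\mathcal N_\rho(\Dist)$. This algorithm may depend on $\Dist$, $\W$ and $\rho$.
\end{definition}

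The competitor thus knows the location and the shape of the near-optimal set, up to a factor $3$ in the level. Let $N(K,r)$ be the largest number of points of $K$ with pairwise distances at least $r$, and put
\[
D_\rho=\mathrm{diam}(\Sub_\rho),\qquad E_\rho=\sup_{r\ge10\rho/L}r\log N(\Sub_\rho,r),\qquad d_\rho=\dd(\Sub_\rho,\rho/L).
\]

\begin{theorem}[Lower bound at every instance]\label{thm:lower}
For all $\Dist$ and $\rho>0$,
\[
n^*(\Dist,\rho)\ge c_0\Big(\frac{L^2D_\rho^2}{\rho^2}+\frac{LE_\rho}{\epsilon\rho}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:opt}
Let $\rho\ge2^{2-\Lambda}LD$. Zoom-SGD has excess risk at most $\rho$ with probability at least $1-2^{-\Lambda}$, on $\Dist$ and on every other member of $\mathcal N_\rho(\Dist)$, once
\[
n\ge C\Lambda^{12}\Big(\frac{L^2D_\rho^2}{\rho^2}+\frac{LE_\rho}{\epsilon\rho}+\frac{d_\rho}\epsilon\Big).
\]
In particular, $C\Lambda^{12}(n^*(\Dist,\rho)+d_\rho/\epsilon)$ samples suffice.
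\end{corollary}

\begin{remark}
If $\Sub_\rho$ contains a ball of radius $20\rho/L$, then $N(\Sub_\rho,10\rho/L)\ge2^d$, and the term $d_\rho/\epsilon$ is absorbed by $n^*$. This is the case for all small $\rho$ when $F$ is smooth and has an interior minimizer.
\end{remark}

In general the additive term is not needed by an algorithm with unlimited time. The next theorem shows that an efficient algorithm does need it.

\begin{theorem}[Lower bound for efficient algorithms]\label{thm:oracle}
For a unit vector $v\in\R^d$, let $\W_v=\mathrm{conv}(\frac1{20}\B\cup\{v\})$. Let $L=1$ and $\rho=1/4$.
\begin{enumerate}
\item An $\epsilon$-DP algorithm that knows $\W_v$ reaches excess risk $\rho$ with probability $2/3$ from $O(1/\epsilon)$ samples, for every distribution.
\item Let $f(w,x)=-\langle x,w\rangle$ for $x\in\B$, and let $\Dist_v$ be the point mass at $v$. Then $\Delta(w)\ge0.9\|w-v\|$ on $\W_v$. Suppose that an algorithm accesses the constraint set through at most $Q$ projections. Suppose also that, for every $v$, it is $\epsilon$-DP on $\W_v$ and reaches excess risk $\rho$ on $\Dist_v$ with probability $2/3$. Then
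\[
n\epsilon+\log(Q+1)\ge d/800-1 .
\]
\end{enumerate}
\end{theorem}

Without privacy, these instances are solved from one sample. Placing them in an $m$-dimensional subspace gives $d_\rho\le m+1$ and the same bound with $m$ in place of $d$. So the dependence on $d_\rho$ is tight over its whole range, for algorithms that make $e^{o(m)}$ projections.

\section{Improved Rates under the Tsybakov Noise Condition}
We now evaluate Theorem~\ref{thm:main} in the setting of \citet{shw}. The notation $\widetilde O$ hides powers of $\Lambda$ and treats $\theta$ as a constant.

\begin{theorem}\label{thm:tnc}
Suppose that $F$ satisfies $(\theta,\lambda)$-TNC. Then Zoom-SGD satisfies
\[
\E\Delta(a)\le\widetilde O\Big(\Big(\frac{L^\theta}\lambda\Big)^{\frac1{\theta-1}}\Big(\frac1{\sqrt n}+\Psi\Big)^{\frac\theta{\theta-1}}\Big)+2^{3-\Lambda}LD
\]
for each of the following values of $\Psi$.
\begin{enumerate}
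\item $\Psi=\frac d{n\epsilon}$, with no further assumption.
\item $\Psi=\frac1{n\epsilon}\max_i\frac i{h_i}$, if $\Delta(w)\ge\lambda\|H(w-w^*)\|^\theta$ on $\W$ for a symmetric matrix $H$ with eigenvalues $1=h_1\le\dots\le h_d$.
\item $\Psi=\min\big\{\frac{\sqrt{md}}{n\epsilon},\sqrt{\frac m{n\epsilon}}\big\}$, if the minimizer $w^*$ is unique, $\mathcal T$ is the tangent cone of $\W$ at $w^*$, and $m=\max\{1,\wid(\mathcal T\cap\B)^2\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The first case is the known rate. In the second case take $\theta=2$ and $h_i=i$. The privacy term is then $\widetilde O(L^2/(\lambda n^2\epsilon^2))$, which saves a factor $d^2$, although the eigenvectors of $H$ are unknown. Isotropic objective perturbation does not achieve this. Adding a uniformly oriented linear term of norm $Ld/(n\epsilon)$ to the unconstrained quadratic $\lambda\|H(w-w^*)\|^2$ costs $L^2d\sum_ih_i^{-2}/(4\lambda n^2\epsilon^2)$ on average.
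\end{remark}

\begin{remark}
Several examples in \citet{shw}, including least squares, are posed over an $\ell_1$ ball. If the minimizer is unique, $s$-sparse and on the boundary, then $m=O(s\log(2d/s))$ \citep{crpw}. For $\theta=2$, the third case gives
\[
\widetilde O\Big(\frac{L^2}\lambda\Big(\frac1n+\min\Big\{\frac{md}{n^2\epsilon^2},\frac m{n\epsilon}\Big\}\Big)\Big).
\]
This bound is informative even when $d$ is far larger than $n$.
\end{remark}

\section{Conclusion}
We gave a one-pass, polynomial-time $\epsilon$-DP algorithm that adapts to the shape of an arbitrary convex population risk. Up to logarithmic factors it matches the local sample complexity of every instance, apart from an additive $d_\rho/\epsilon$. Removing that term requires exponentially many projections.

Several questions remain. 1) The factor $\Lambda^{12}$ and the constants are too large for practice, and we do not know how far they can be reduced. 2) Theorem~\ref{thm:oracle} concerns particular constraint sets given by an oracle. It does not determine the efficient sample complexity of every instance below $d_\rho/\epsilon$. 3) Both the sketches and the stability argument are Euclidean. It is open whether a comparable efficient algorithm exists for losses that are Lipschitz in other norms.

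\appendix
\section{Privacy, Running Time and Smooth Losses}\label{app:impl}
The analysis of privacy and accuracy uses only three properties of the update.

\begin{lemma}\label{lem:step}
Let $M\succeq I$. For all $w,w',u\in\W$ and all $x$,
\begin{gather}
\|P_x(w)-P_x(w')\|_M\le\|w-w'\|_M,\qquad \|P_x(w)-w\|_M\le\eta L,\label{eq:stable}\\
\|P_x(w)-u\|_M^2\le\|w-u\|_M^2-2\eta\big(f(w,x)-f(u,x)\big)+\eta^2L^2.\label{eq:descent}
\end{gather}
\end{lemma}
\begin{proof}
Proximal maps are nonexpansive in the norm that defines them. Write $w^+=P_x(w)$. Strong convexity gives
\[
\eta f(w^+,x)+\tfrac12\|w^+-w\|_M^2+\tfrac12\|w^+-u\|_M^2\le\eta f(u,x)+\tfrac12\|w-u\|_M^2 .
\]
Moreover $f(w^+,x)\ge f(w,x)-L\|w^+-w\|_M$. Taking $u=w$ gives the second claim. For general $u$, the first two terms on the left add up to at least $\eta f(w,x)-\eta^2L^2/2$, which gives \eqref{eq:descent}.
\end{proof}

In a call of Refine, define the exact iterates by $w_0=\hat w_0$ and $w_i=P_{x_i}(w_{i-1})$, and let $\bar w=\frac1b\sum_{i=0}^{b-1}w_i$. By \eqref{eq:stable} and induction, $\|\hat w_i-w_i\|_M\le i\eta L/b$. Since $M\succeq\Phi'^\top\Phi'$, it follows that
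\begin{equation}\label{eq:num}
\|y'-\zeta-\Phi'\bar w\|\le\eta L .
\end{equation}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}: privacy}]
An epoch makes at most $\Lambda^3$ calls of Refine and one selection. So at most $2\Lambda^4$ batches are used, in an order that does not depend on the data.

Fix all sketches and all earlier outputs, and change one sample in a call of Refine. By \eqref{eq:stable}, the exact iterates differ by at most $2\eta L$ in $M$-norm just after that sample, and the difference never grows afterwards. Hence $\Phi'\bar w$ changes by at most $2\eta L$. By \eqref{eq:num}, the released statistic has sensitivity at most $4\eta L$, so the call is $\epsilon$-DP.

Every candidate in $\mathcal C$ lies within $\bar r$ of $a$, so the selection is also $\epsilon$-DP. Each sample enters only one of these mechanisms, and the rest of the algorithm sees it only through that mechanism's output. Thus the whole algorithm is $\epsilon$-DP.
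\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}: running time}]
We always have $I\preceq M_\Phi\preceq M\preceq\chi I$, where $\chi=1+2\alpha^{-2}(2+\sqrt d)^2$. Decode minimizes a quadratic with condition number at most $\chi$. Projected gradient descent does this in $O(\chi\log(\chi D/r_0))$ steps, and $\log(D/r_0)=O(\Lambda)$.

To compute $z^*=P_x(w)$, run the Euclidean projected subgradient method from $z_0=w$ with step size $\mu=1/(16\chi^3b^2)$. Put $\delta_i=\|z_i-z^*\|$, so that $\delta_0\le\eta L$. The subgradient $g_i$ of the proximal objective at $z_i$ satisfies $\langle g_i,z_i-z^*\rangle\ge\delta_i^2$ and $\|g_i\|\le\chi\delta_i+2\chi\eta L$. Therefore
\[
\delta_{i+1}^2\le(1-\mu)\delta_i^2+8\mu^2\chi^2\eta^2L^2,
\qquad\text{and so}\qquad
\delta_i^2\le\big((1-\mu)^i+8\mu\chi^2\big)\eta^2L^2 .
\]
After $\lceil\mu^{-1}\log(2\chi b^2)\rceil$ steps we have $\|z_i-z^*\|_M\le\sqrt\chi\,\delta_i\le\eta L/b$, on every input. All sketches have at most $n$ rows, so the remaining work is polynomial as well.
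\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:smooth}}]
It suffices to check Lemma~\ref{lem:step} for the new update. By \eqref{eq:adm}, every step size satisfies $\eta\le11\sqrt\Lambda D/(L\sqrt b)\le2/\beta$. In the variable $M^{1/2}w$ the loss is still $\beta$-smooth, and the update is an ordinary projected gradient step. Such a step is nonexpansive when $\eta\le2/\beta$ \citep{hrs}. The other two properties follow by applying the proof of Lemma~\ref{lem:step} to the linearization of $f(\cdot,x)$ at $w$, which lies below $f(\cdot,x)$ and agrees with it at $w$. Each update needs one gradient, and the selections need at most $\Lambda^2b\le n$ loss values in total.
\end{proof}

\section{Omitted Proofs}\label{app:proofs}
\begin{proof}[{\bf Proof of Lemma~\ref{lem:scale}}]
The first bound follows from $\wid(r\B)\le r\sqrt d$. The set $K-K$ is convex and contains $0$. So, as $r$ grows, $r^{-1}(K-K)\cap\B$ shrinks and $(K-K)\cap r\B$ grows.

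For $w\in\Sub_{A\rho}$ and $w^*\in\W_*$, convexity gives $w^*+(w-w^*)/A\in\Sub_\rho$. Fixing $w^*$ shows that $\Sub_{A\rho}-\Sub_{A\rho}\subset A(\Sub_\rho-\Sub_\rho)$, which gives the inequality for $\dd$. If $w^*$ is the projection of $w$ onto $\W_*$, it is also the projection of $w^*+(w-w^*)/A$. Hence $\|w-w^*\|\le AR_\rho$.
\end{proof}

To prove the accuracy bound, fix an epoch with level $t$. Put $K=\Sub_t$, $\kappa=1/(12\Lambda)$ and $\nu=e^{-10\Lambda}$. The set $K$ is not random. Call a scale $j$ \emph{resolved} if it is admissible and $k_j\ge1000\Lambda\,\dd(K,\alpha r_j)$. Say that $(c,\Phi,y)$ \emph{describes} a point $u\in\W$ \emph{at scale $j$} if
\begin{enumerate}
\item[(V1)] $\|u-c\|\le r_j$;
\item[(V2)] $\|\Phi u-y\|\le\alpha r_j$;
\item[(V3)] $\|v-v'\|\le\max\{\alpha r_j,\,2\|\Phi(v-v')\|\}$ for all $v,v'\in K$.
\end{enumerate}
The point $u$ appears only in the analysis. It may depend on all data and randomness used so far, and the probabilities in the next four lemmas are conditional on that history.

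\begin{lemma}\label{lem:sketch}
Let $j$ be resolved and fix $z\in\R^d$. With probability at least $1-3\nu$, a fresh $j$-sketch $\Phi$ satisfies (V3) at scale $j$ and $\|\Phi z\|\le2\|z\|$.
\end{lemma}
\begin{proof}
Let $U$ be the set of directions of the vectors in $K-K$ that have length at least $\alpha r_j$. If $U$ is empty, (V3) is trivial. Otherwise, convexity gives $\alpha r_jU\subset(K-K)\cap\alpha r_j\B$, so $\wid(U)\le\sqrt{k_j/1000}$. Apply Lemma~\ref{lem:gordon} with $s=\sqrt{20\Lambda}\le\sqrt{k_j/50}$. It shows that the sketch is not reset, that $\|\Phi z\|\le2\|z\|$, and that $\|\Phi v\|\ge1/2$ for all $v\in U$.
\end{proof}

\begin{lemma}\label{lem:decode}
Suppose that $(c,\Phi,y)$ describes $u$ at scale $j$, and let $p=\mathrm{Decode}_j(c,\Phi,y)$. Then $\|p-u\|_{M_\Phi}\le2r_j$. If moreover $j=0$ and $\Delta(u)\le t-\tau$, then $\Delta(p)\le\Delta(u)+\tau$ and $\|p-u\|\le\kappa r_0$.
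\end{lemma}
\begin{proof}
Let $q$ be the objective of Decode and $p^*$ its exact minimizer over $\W$. Then
$\|u-p^*\|_{M_\Phi}^2\le q(u)-q(p^*)\le2r_j^2$, which gives the first claim. For $j=0$ we get $\|p-u\|\le2r_0=\tau/L$. Hence $\Delta(p)\le\Delta(u)+\tau\le t$, and both points lie in $K$. Since $\|\Phi(p-u)\|\le2\alpha r_0$, (V3) gives $\|p-u\|\le4\alpha r_0\le\kappa r_0$.
\end{proof}

\begin{lemma}\label{lem:refine}
Let $j\ge1$, and let the scales $j$ and $j-1$ be resolved. Suppose that $(c,\Phi,y)$ describes $u$ at scale $j$ and that $\Delta(u)\le t-\tau$. With probability at least $1-5\nu$, the exact average $\bar w$ in $\mathrm{Refine}_j(c,\Phi,y)$ satisfies
\[
\Delta(\bar w)\le\Delta(u)+\tau,\qquad\|\bar w-u\|\le\kappa r_j,
\]
and the output $(\Phi',y')$ satisfies (V2) and (V3) for $\bar w$ at scale $j-1$.
\end{lemma}
\begin{proof}
Write $r=r_j$, $\delta_i=\|w_i-u\|_M$ and $B=28\sqrt\Lambda\,r$. By \eqref{eq:adm},
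\begin{equation}\label{eq:eta}
\eta L=\frac{11\cdot2^{j-1}r}b\le\frac r{540\Lambda\sqrt b}.
\end{equation}
The vector $w_0-u$ is independent of $\Phi'$. By Lemma~\ref{lem:sketch}, except with probability $3\nu$, the sketch $\Phi'$ satisfies (V3) at scale $j-1$ and at most doubles the length of this vector. Lemma~\ref{lem:decode} then gives $\delta_0^2\le4r^2+16r^2=20r^2$. Condition on such a $\Phi'$, and let
\[
Z_i=\mathbf 1\{\delta_{i-1}\le B\}\Big(F(w_{i-1})-F(u)-f(w_{i-1},x_i)+f(u,x_i)\Big).
\]
These are martingale differences with $|Z_i|\le2LB$. By the maximal Azuma inequality, except with probability $\nu$, all their partial sums are at most $2LB\sqrt{20\Lambda b}$. On this event, \eqref{eq:eta} gives $2\eta\sum_{i\le m}Z_i\le r^2$ for all $m\le b$. It also gives $b\eta^2L^2\le r^2$.

If $\delta_0,\dots,\delta_{m-1}\le B$, then summing \eqref{eq:descent} yields
\begin{equation}\label{eq:sum}
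\delta_m^2+2\eta\sum_{i=0}^{m-1}\big(F(w_i)-F(u)\big)\le22r^2 .
\end{equation}
Each summand is at least $-t$, and $2\eta bt=704\Lambda r^2$. Hence $\delta_m^2\le726\Lambda r^2\le B^2$. By induction, $\delta_m\le B$ and \eqref{eq:sum} hold for all $m\le b$.

Taking $m=b$ and using convexity gives $F(\bar w)-F(u)\le11r^2/(\eta b)=\tau$. So $\bar w$ and $u$ both lie in $K$. We also have $\|\bar w-u\|_M\le B$, and therefore $\|\Phi(\bar w-u)\|\le\alpha B$. Now (V3) for $\Phi$ gives $\|\bar w-u\|\le56\sqrt\Lambda\,\alpha r\le\kappa r$.

Finally, $\|\zeta\|\le16k_{j-1}\eta L/\epsilon$ except with probability $e^{-k_{j-1}}\le\nu$. By \eqref{eq:num} and \eqref{eq:eta},
\[
\|\Phi'\bar w-y'\|\le\frac{17k_{j-1}\eta L}\epsilon\le\frac{187}{400}\alpha r\le\alpha r_{j-1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:locate}
Let the scales $0,\dots,j$ be resolved. Suppose that $(c,\Phi,y)$ describes $u$ at scale $j$, that $\|u-c\|\le r_j/2$, and that $\Delta(u),\Delta(a)\le t/2$. With probability at least $1-5j\nu$, the output of $\mathrm{Locate}_j(a,c,\Phi,y)$ lies within $r_j/12$ of $u$.
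\end{lemma}
\begin{proof}
Let $c_i$ be the value of $c$ before the iteration with index $i$, and let $c_0$ here denote its final value. Put $u_j=u$. Let $\bar w_i$ be the exact average in the call $\mathrm{Refine}_i$, and put $u_{i-1}=(a+\bar w_i)/2$. We claim that the current triple describes $u_i$ at scale $i$, and that
\[
\Delta(u_i)\le t/2+\tau,\qquad \|u_i-c_i\|\le\big(\tfrac12+(j-i)\kappa\big)r_i .
\]
This holds for $i=j$. Suppose that it holds for some $i\ge1$ and that the event of Lemma~\ref{lem:refine} occurs. By convexity,
\[
\Delta(u_{i-1})\le\tfrac12\big(t/2+t/2+2\tau\big)=t/2+\tau .
\]
Next,
\[
\frac{\|u_{i-1}-c_{i-1}\|}{r_{i-1}}=\frac{\|\bar w_i-c_i\|}{r_i}\le\frac{\|u_i-c_i\|}{r_i}+\kappa .
\]
Since $j\kappa\le1/12$, this also gives (V1). The update of $y$ halves the error in (V2), and (V3) is unaffected. This proves the claim.

Now let $U_i=a+2^{j-i}(u_i-a)$. Then $U_j=u$ and
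\[
\|U_{i-1}-U_i\|=2^{j-i}\|\bar w_i-u_i\|\le\kappa r_j .
\]
By Lemma~\ref{lem:decode}, the output lies within $2^j\kappa r_0=\kappa r_j$ of $U_0$. Its distance from $u$ is thus at most $(j+1)\kappa r_j\le r_j/12$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}: accuracy}]
We may assume that $\rho\le LD$.

\emph{Step 1: a selection loses at most $\tau$.} There are at most $\Lambda$ candidates. By Hoeffding's inequality, each score is within $L\bar r\sqrt{20\Lambda/b}$ of $F(p)-F(a)$, except with probability $2\nu$. The exponential mechanism loses at most $44\Lambda L\bar r/(\epsilon b)$, except with probability $\nu$. By \eqref{eq:adm}, these two quantities are at most $\tau/4$ and $\tau/2$. So in every epoch the selected point has risk within $\tau$ of the best point of $\mathcal C$, except with probability $(2\Lambda+1)\nu$.

\emph{Step 2: the scales we need are resolved.} Consider an epoch with $t=A\rho$ and $A\ge1$. Put $R=\min\{AR_\rho,2D\}$, and note that $R\ge t/L$. Let $J$ be the least integer with $\alpha r_J\ge2R$. Then $J\ge1$, $\alpha r_J<4R\le8D$, and
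\[
2^J\le\frac{256\Lambda LR_\rho}{\alpha\rho}.
\]
So the first condition in \eqref{eq:adm} holds at $J$ when $b\ge C\Lambda^7L^2R_\rho^2/\rho^2$.

For $0\le j\le J$, let $s_j=\alpha r_j/A=\alpha2^j\rho/(64\Lambda L)$, which is at most $4R_\rho$. By Lemma~\ref{lem:scale}, the product $s\,\dd(\Sub_\rho,s)$ is at most $4\Gamma_\rho$ for $\rho/L\le s\le4R_\rho$, and it is at most $\Gamma_\rho\cdot\rho/(Ls)$ for $s<\rho/L$. In both cases $s_j\dd(\Sub_\rho,s_j)\le64\Lambda\Gamma_\rho/\alpha$. Hence
\[
\dd(K,\alpha r_j)\le\dd(\Sub_\rho,s_j)\le\Big(\frac{64\Lambda}\alpha\Big)^2\frac{L\Gamma_\rho}{2^j\rho}.
\]
So $k_j\ge1000\Lambda\,\dd(K,\alpha r_j)$ for all $j\le J$ when $b\ge C\Lambda^{15/2}L\Gamma_\rho/(\epsilon\rho)$. Since $\dd\ge1$, this also gives the second condition in \eqref{eq:adm}. Both requirements on $b$ follow from \eqref{eq:main}. Thus the scales $0,\dots,J$ are resolved.

\emph{Step 3: such an epoch succeeds.} Suppose in addition that $\Delta(a)\le t/2$, and follow the inner loop for this value of $J$. Let $u$ be the projection of $a$ onto $\W_*$. By Lemma~\ref{lem:scale}, $\|u-a\|\le R\le\alpha r_J/2$. By Lemma~\ref{lem:sketch}, the initial triple describes $u$ at scale $J$.

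We maintain the following invariant before the round with index $j$. The triple describes a point $u$ at scale $j$, with $\|u-c\|\le r_j/2$ and $\Delta(u)\le(J-j)\tau$. By Lemma~\ref{lem:locate}, $\|c'-u\|\le r_j/12$. Let $\bar w$ be the exact average in the call of Refine that follows. By Lemma~\ref{lem:refine},
\[
\|\bar w-c'\|\le\kappa r_j+r_j/12\le r_{j-1}/2,
\]
and the rest of the invariant also passes to $\bar w$ at scale $j-1$.

At scale $0$, Lemma~\ref{lem:decode} gives $\Delta(p_J)\le(J+1)\tau\le\Lambda\tau$. Adding up the movements of $u$ gives $\|p_J-a\|\le R+\kappa\sum_{j=0}^Jr_j\le r_J$, so $p_J\in\mathcal C$. By Step~1, the new point has excess risk at most $(\Lambda+1)\tau\le t/16$.

\emph{Step 4: all epochs.} Initially $\Delta(a)\le LD=t/2$. By induction, Step~3 applies to every epoch with $t\ge\rho$. The last such epoch has $t<2\rho$, because $\rho\ge2^{2-\Lambda}LD$. After it, $\Delta(a)\le\rho/8$. In each later epoch $a$ is itself a candidate, so by Step~1 its risk grows by at most $t/32$. These increases add up to at most $\rho/16$.

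The total failure probability is at most $\Lambda(5\Lambda^2+2\Lambda+4)\nu\le2^{-\Lambda}$. The bound in expectation follows because $\Delta\le LD$ on $\W$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:lower}}]
Let $g$ be the population risk of a distribution $\mathcal Q$, and suppose that $g$ has a minimizer $v\in\Sub_\rho$. For $p\le1/2$, the mixture has risk $F'=(1-p)F+pg$, and
\[
F'(w)-\min_\W F'\ge F'(w)-F'(v)\ge(1-p)(\Delta(w)-\rho)+p\big(g(w)-g(v)\big).
\]
So every $\rho$-optimal point $w$ of $F'$ satisfies
\begin{equation}\label{eq:mix}
\Delta(w)\le3\rho\qquad\text{and}\qquad g(w)-g(v)\le2\rho/p .
\end{equation}
In particular, the mixture belongs to $\mathcal N_\rho(\Dist)$. Let $\mathcal A$ be an algorithm that attains $n=n^*(\Dist,\rho)$.

\emph{The privacy term.} Let $r\ge10\rho/L$, and let $v_1,\dots,v_N\in\Sub_\rho$ have pairwise distances at least $r$, with $N\ge2$. Take $p=5\rho/(Lr)$, and let $\mathcal Q_i$ be the point mass at the loss $L\|w-v_i\|$. By \eqref{eq:mix}, on the $i$-th mixture $\mathcal A$ outputs a point of $O_i=v_i+0.4r\B$ with probability at least $2/3$. These balls are disjoint.

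A sample from the $i$-th mixture is obtained from $S\sim\Dist^n$ by replacing $Y\sim\mathrm{Bin}(n,p)$ entries, chosen independently of $S$. Group privacy gives
\[
\tfrac23\le\E[e^{\epsilon Y}]\Pr(\mathcal A(S)\in O_i)\le e^{2np\epsilon}\Pr(\mathcal A(S)\in O_i).
\]
Summing over $i$ gives $2np\epsilon\ge\log(2N/3)\ge0.4\log N$. Hence $n\ge LE_\rho/(25\epsilon\rho)$.

\emph{The statistical term.} Since $n\ge1$, we may assume that $D_\rho\ge20\rho/L$. Choose $v_+,v_-\in\Sub_\rho$ at distance $D_\rho$. Take $p=1/2$ and $\xi=10\rho/(LD_\rho)\le1/2$. Let $\mathcal Q_\pm$ draw the loss $L\|w-v_\pm\|$ with probability $(1+\xi)/2$, and the loss $L\|w-v_\mp\|$ otherwise. The triangle inequality gives $g_\pm(w)-g_\pm(v_\pm)\ge L\xi\|w-v_\pm\|$.

By \eqref{eq:mix}, a successful output lies within $0.4D_\rho$ of $v_\pm$. So the laws of the two samples have total variation distance at least $1/3$. By joint convexity, their Kullback--Leibler divergence is at most $\frac n2\xi\log\frac{1+\xi}{1-\xi}\le2n\xi^2$. Pinsker's inequality gives $n\ge1/(9\xi^2)=L^2D_\rho^2/(900\rho^2)$.
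\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:opt}}]
Put $K=\Sub_\rho$ and $s=\rho/L$. We first show, by Dudley's chaining argument, that
\begin{equation}\label{eq:dudley}
r\,\dd(K,r)\le C(E_\rho+sd_\rho)\qquad\text{for }s\le r\le\max\{s,3D_\rho\}.
\end{equation}
For $r\le40s$ this follows from Lemma~\ref{lem:scale}. Otherwise $D_\rho>10s$, and so $E_\rho\ge D_\rho\log2\ge r/5$.

Let $T=(K-K)\cap r\B$ and $u_i=2^{-i}r$, and let $I$ be the last index with $u_I\ge40s$. A maximal $u_i/4$-separated subset of $K$ covers $K$ at radius $u_i/4$. So for $i\le I$, the set $K-K$ is covered by at most $\exp(8E_\rho/u_i)$ balls of radius $u_i/2$. Hence $T$ contains a $u_i$-net of at most this size. Let $\pi_i(z)$ be a nearest net point to $z\in T$, with $\pi_0(z)=0$, and write
\[
z=\sum_{i=1}^I\big(\pi_i(z)-\pi_{i-1}(z)\big)+\big(z-\pi_I(z)\big).
\]
The $i$-th increment has norm at most $3u_i$ and takes at most $\exp(16E_\rho/u_i)$ values. It therefore contributes at most $C\sqrt{u_iE_\rho}$ to the width. The last term lies in $2(K-K)\cap80s\B\subset80((K-K)\cap s\B)$. Thus $\wid(T)\le C\sqrt{rE_\rho}+80s\sqrt{d_\rho}$, which gives \eqref{eq:dudley}.

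Now take any member of $\mathcal N_\rho(\Dist)$, and let $K'\subset\Sub_{3\rho}$ be its $\rho$-sublevel set. Since $K'-K'\subset3(K-K)$, its value of $R_\rho$ is at most $\max\{s,3D_\rho\}$. By Lemma~\ref{lem:scale}, $\dd(K',r)\le\dd(K,r/3)\le9\,\dd(K,r)$. So by \eqref{eq:dudley}, its value of $\Gamma_\rho$ is at most $C(E_\rho+sd_\rho)$. The two claims now follow from Theorems~\ref{thm:main} and~\ref{thm:lower}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:oracle}}]
Every $w\in\W_v$ has the form $(1-\xi)v+\xi z$, with $\xi\in[0,1]$ and $\|z\|\le1/20$. So it lies within $3/40$ of one of the $21$ points $iv/20$, $0\le i\le20$. Run the exponential mechanism on these points with score $\frac1n\sum_i(f(p,x_i)-f(0,x_i))$, which has sensitivity $2/n$. Together with Hoeffding's inequality, this proves the first part.

Under $\Dist_v$ we have $\Delta(w)=1-\langle v,w\rangle\ge0.95\xi$, while $\|w-v\|\le1.05\xi$. This gives the growth bound. The algorithm succeeds exactly when its output lies in $O_v=\{w\in\W_v:\langle v,w\rangle\ge3/4\}$. Let $S_0=(0,\dots,0)$. By group privacy, on $\W_v$ and $S_0$ the algorithm outputs a point of $O_v$ with probability at least $\frac23e^{-n\epsilon}$.

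Now draw $v$ uniformly from the sphere. Consider a reference run on $S_0$ that uses the same random coins, answers each query by projecting onto $\frac1{20}\B$, and is cut off after $Q$ queries. This run is independent of $v$. The projections of a query $q$ onto $\frac1{20}\B$ and onto $\W_v$ agree unless $\langle q,v\rangle>\|q\|/20$, by the first-order condition for a projection. A point $q$ can belong to $O_v$ only if the same inequality holds.

For a fixed $q$, this inequality has probability at most $e^{-d/800}$, by the standard bound $e^{-dh^2/2}$ on the measure of the cap $\{v:\langle e_1,v\rangle\ge h\}$. If it fails for all the queries and for the output of the reference run, then the real run coincides with the reference run and misses $O_v$. Therefore $\frac23e^{-n\epsilon}\le(Q+1)e^{-d/800}$, as claimed.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:tnc}}]
For $\rho>0$, put $R=(\rho/\lambda)^{1/\theta}$ and $X=LR/\rho$. Then
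\[
\rho=(L^\theta/\lambda)^{\frac1{\theta-1}}X^{-\frac\theta{\theta-1}} .
\]
TNC and Lipschitz continuity give $\Delta\le(L^\theta/\lambda)^{1/(\theta-1)}$ on all of $\W$. So there is nothing to prove when $X\le1$, and we assume that $X\ge1$. Then $R_\rho\le R$, and the first term in \eqref{eq:main} is at most $X^2$. It remains to bound $L\Gamma_\rho/\rho$.

In the first case, $L\Gamma_\rho/\rho\le(d+1)X$.

In the second case, put $G=2R\max_ii/h_i$. The set $\Sub_\rho-\Sub_\rho$ lies in an ellipsoid with semi-axes $2R/h_i\le G/i$. Its intersection with $r\B$ lies in an ellipsoid with semi-axes $\sqrt2\min\{G/i,r\}$. The squared width of an ellipsoid is at most the sum of its squared semi-axes, which here is at most
\[
2\int_0^\infty\min\{G/z,r\}^2\,dz=4Gr .
\]
Hence $\Gamma_\rho\le R+4G$, and $L\Gamma_\rho/\rho\le9X\max_ii/h_i$.

In the third case, $\Sub_\rho-w^*\subset\mathcal T\cap R\B$. So $\wid((\Sub_\rho-\Sub_\rho)\cap r\B)\le\min\{2R\sqrt m,\,r\sqrt d\}$. Using $r\ge\rho/L$, we obtain
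\[
L\Gamma_\rho/\rho\le X+\min\{2X\sqrt{md},\,4X^2m\}\le5\min\{X\sqrt{md},\,X^2m\}.
\]

In each case, \eqref{eq:main} holds whenever $1/X\ge C\Lambda^{12}(n^{-1/2}+\Psi)$. Apply Theorem~\ref{thm:main} with the least $\rho\ge2^{2-\Lambda}LD$ that satisfies this inequality.
\end{proof}

\end{document}
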